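# Few Outputs Suffice: How the Method of Moments Learns Generators It Cannot Invert

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial generator maps a hidden Gaussian vector in $\mathbb R^d$ to $D$ observed outputs. In degree three and higher, existing learning algorithms need every output to have constant rank. We remove this restriction for random generators, and we need very few outputs. For every odd $p\ge3$ and every $\gamma>0$, a generator made of $D\ge d^\gamma$ random harmonic polynomials of degree $p$ can be recovered in polynomial time, to any inverse polynomial accuracy, from moments of order at most $2p/\gamma+3p+1$. Order at least $p/\gamma$ is necessary. Moreover, *every* polynomial generator of bounded degree and polynomially bounded size, whatever its architecture, becomes learnable once $d^\gamma$ such random outputs are appended to it.

## 1 Introduction

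A Generative Adversarial Network (GAN) [1] trains a generator $G:\mathbb R^d\to\mathbb R^D$ until a discriminator cannot separate $G(\omega)$, $\omega\sim\mathcal N(0,I_d)$, from the data. Li and Dou [2] observed that early in training the discriminator acts like a low-degree polynomial, so that it only compares moments. They asked how much a generator can learn from this signal, and how efficiently.

Their analysis treats two-layer generators with $r$ neurons per output, at a cost exponential in a power of $r$. Chen, Li, Li and Zhang [3] later handled smoothed generators of odd degree $p$. They also need constant $r$, together with $D\ge d^{\Omega(pr)}$ outputs. Wide generators fall outside both results. So we ask:

> *Do moments of constant order efficiently reveal a generator of unbounded width? How many outputs does this take?*

There are reasons to expect that $D$ must be large. Below $D\approx d^p$, the outputs do not span the space of degree-$p$ forms. Below $D\approx d^{p/2}$, finding $\omega$ from a noisy sample is believed to be hard even when $G$ is known (see [4]). Below $D=d$, a sample does not determine $\omega$ at all. We show that none of these thresholds obstructs learning.

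**Theorem (Main, sketched).** *Fix an odd $p\ge3$ and $\gamma>0$. Let $G^*$ be a polynomial generator of bounded degree whose first $d^\gamma$ outputs are random harmonic polynomials of degree $p$. The other outputs are arbitrary. For any $\varepsilon=1/\mathrm{poly}(d)$, the empirical moments of constant order of $\mathrm{poly}(d)$ samples yield, in polynomial time, a generator $G$ with*
$$W_1\big(G_\#\mathcal N(0,I),\,G^*_\#\mathcal N(0,I)\big)\le\varepsilon .$$
*In fact $G$ is $\varepsilon$-close to $G^*$ itself, up to a rotation of the latent space.*

This covers wide two-layer networks with random weights, normalized latent vectors and a Gegenbauer activation (Appendix A).

## 2 Related works

**Learning generators.** The closest work is [3]. Besides the low-rank result above, it learns smoothed quadratic generators when $D=\tilde\Omega(d^2)$. Our randomness assumption is stronger than smoothing. In return we allow full rank and an arbitrarily small power of $d$ outputs. Other positive results concern one-layer generators [5] and generators with a sparse hierarchical structure [6]. There are cryptographic obstacles for worst-case generators [7]. Assaad [8] identifies a polynomial up to rotation from its moments at correlated inputs, which our learner cannot observe.

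We do not use the generic condition of [2], and as stated there it fails for cubic generators with $r\ge2$. Indeed, for $Q=\sum_i\lambda_i\omega_i^3$, integration by parts gives
$$\lambda_1\mathbb E[\omega_1^2\omega_2f(Q)]=3\lambda_1\lambda_2\mathbb E[\omega_1^2\omega_2^2f'(Q)]=\lambda_2\mathbb E[\omega_1\omega_2^2f(Q)].$$
So two rows of their CE-matrix are proportional.

**Method of Moments.** We borrow several tools. Cancelling unknown frames with three views is standard in spectral learning [9]. Tensor diagrams were used for inference under a group action in [10, 11]. Taking fresh data in each round is common in alternating minimization [12]. Our starting estimate uses the iterated noncommutative Khintchine inequality of Haagerup and Pisier, in the form given in [13]. The main new steps are Theorems 5 and 6.

## 3 Preliminary

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a linear map, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $d$ is large. The constants $c,C>0$ depend only on the fixed parameters, and $\Lambda$ denotes a quantity of the form $(\log d)^C$. All three may change from line to line. An event holds *whp* if its probability is at least $1-d^{-c}$. Running times count real arithmetic operations and eigendecompositions.

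Let $V_j\subset(\mathbb R^d)^{\otimes j}$ be the space of symmetric traceless tensors. The functions $\langle H,\omega^{\otimes j}\rangle$ with $H\in V_j$ are the homogeneous harmonic polynomials of degree $j$. The space $V_j$ is irreducible under $O(d)$ and has dimension $(1+o(1))d^j/j!$ [14, Ch. 1]. Put $V=V_p$, let $\Pi$ be the orthogonal projection onto $V$, and let $\rho(Q)=Q^{\otimes p}$. Linear maps on $V$ are extended by zero on $V^\perp$, so $\Pi$ is the identity of $V$.

**Our model.** A *random output* is a polynomial
$$G_b^*(\omega)=\langle T_b,\omega^{\otimes p}\rangle,$$
where $T_b$ is a standard Gaussian vector in $V$. Different random outputs are independent.

**Diagrams.** Let $\mathcal I$ be a set of vertices, each carrying $p$ half-edges. A *diagram $\Gamma$ with $\ell$ legs* is an ordered list of $\ell$ half-edges, called legs, together with a pairing of the other half-edges into edges. No edge may join a vertex to itself.

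For $X=(X_i)_{i\in\mathcal I}$ in $V$, define $\Gamma(X)\in(\mathbb R^d)^{\otimes\ell}$ by contracting the $X_i$ along the edges, **with a factor $d^{-1/2}$ for each edge**. For $S\subset\mathcal I$, let $c_\Gamma(S)$ count the half-edges at $S$ that are not paired inside $S$, legs included. We call $\Gamma$ *connected* if $c_\Gamma(S)\ge1$ for all nonempty $S$, except for $S=\mathcal I$ when $\ell=0$.

Let $g_i=\langle X_i,\omega^{\otimes p}\rangle$ and $H\in V_\ell$. All these tensors are traceless, so Wick's formula gives
$$\mathbb E\Big[\langle H,\omega^{\otimes\ell}\rangle\prod_{i\in\mathcal I}g_i\Big]=d^{(p|\mathcal I|-\ell)/4}\sum_{\Gamma\text{ with }\ell\text{ legs}}\langle H,\Gamma(X)\rangle. \tag{1}$$
Restricting the sum to connected diagrams gives the joint cumulant of $\langle H,\omega^{\otimes\ell}\rangle$ and the $g_i$ when $\ell\geq1$. For $\ell=0$ and $H=1$ it gives the joint cumulant of the $g_i$ [15].

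## 4 Statement of the main result

Fix an odd $p\ge3$ and reals $\gamma>0$ and $\beta\ge1$. Let $k$ be the least odd integer greater than $1+2/\gamma$, and put
$$n=pk+1\le 2p/\gamma+3p+1 .$$

**Theorem 1 (Random generators).** *Let $G^*$ consist of $D$ random outputs, where $d^\gamma\le D\le d^\beta$. There is an algorithm running in time $d^C$ for which the following holds whp over $G^*$. Given the moments of order at most $n$, each with an arbitrary error of at most $d^{-C}$, it returns tensors $\hat T_b\in V$ such that, for some $R\in O(d)$,*
$$\max_b\|\hat T_b-\rho(R)T_b\|\le d^{-\beta}.$$
*The generator $G$ that they define satisfies $W_1(G_\#\mathcal N(0,I),G^*_\#\mathcal N(0,I))\le d^{-\beta}$. Polynomially many samples give the moments to the required accuracy whp.*

**Theorem 2 (Arbitrary generators with a few random outputs).** *Fix also $q\ge p$. Suppose that the first $\lceil d^\gamma\rceil$ of the $D\le d^\beta$ outputs of $G^*$ are random. Let the others be any polynomials of degree at most $q$ and $L^2$ norm at most $d^\beta$, possibly depending on the random ones. From moments of order at most $q(k+q)+1$, with errors at most $d^{-C}$, a polynomial-time algorithm whp finds a polynomial generator $G$ such that, for some $R\in O(d)$,*
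$$\big(\mathbb E\|G(R\omega)-G^*(\omega)\|^2\big)^{1/2}\le d^{-\beta}.$$
*The same bound follows for $W_1$, and polynomially many samples suffice.*

For small $\gamma$, the order $n$ in Theorem 1 is optimal up to a factor of about two.

**Theorem 3 (Lower bound).** *Let $G^*$ consist of $\lceil d^\gamma\rceil$ random outputs, let $n'<p/\gamma$, and fix any $C$. Suppose that an algorithm, of any running time, receives the moments of order at most $n'$ rounded to multiples of $d^{-C}$. Then its output $\hat T$ satisfies $\min_R\|T_1-\rho(R)\hat T\|\le\|T_1\|/2$ only with probability $o(1)$.*

**Our approach: probes.** There are few outputs, but there are many $k$-tuples of outputs. Inside a cumulant, a suitable combination of $k$-tuples behaves like a linear image of $\omega$. We call such a combination a probe. The cumulant of an output with $p$ probes then shows its tensor, up to a small bias.

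**Removing the bias.** The bias is a sum of diagrams in the unknown tensors, so we estimate it and subtract it. The difficulty is that correlated errors at adjacent vertices of a diagram can be amplified by a power of $d$. Estimates built from disjoint sets of outputs have independent errors, but they come in unrelated coordinate systems, and aligning them creates dependence again. We align them through a chain of intermediate coordinate systems, along which the dependence decays geometrically.

## 5 Warm Up: Rough Recovery by a Spectral Method

Put $m=\lceil d^{2/(k-1)}\rceil$. Then
$$m\le d,\qquad m^{k-1}\ge d^2,\qquad \Lambda m\le d^\gamma. \tag{2}$$

### 5.1 Moment Analysis between Blocks

A *block* consists of $k$ disjoint lists of $m$ random outputs. We regard the lists as a set $K$ of $k$ vertices. A tuple $a\in[m]^K$ picks one output from each list, and $T_a$ denotes the corresponding tuple of tensors. We write $\operatorname{avg}$ for the average over tuples. Let $\phi(a)\in\mathbb R^d$ be the sum of $\Gamma(T_a)$ over the connected one-leg diagrams on $K$.

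For two disjoint blocks, let $\mathsf L(a,a')$ be $d^{(1-pk)/2}$ times the joint cumulant of the $2k$ chosen outputs. For $p$ disjoint blocks and any output $b$ with $T_b\in V$, let $\mathsf S_b(a_1,\dots,a_p)$ be $d^{-p(pk-1)/4}/p!$ times the joint cumulant of $G_b^*$ and the $pk$ chosen outputs.

Since $pk$ is odd, $c_\Gamma(K)$ is odd for each block $K$. Call a connected diagram *tangled* if $c_\Gamma(K)\ge3$ for some block. The other connected diagrams split into connected one-leg diagrams on the blocks. Hence
$$\mathsf L(a,a')=\langle\phi(a),\phi(a')\rangle+\sqrt d\sum_{\text{tangled}}\Gamma(T_a,T_{a'}), \tag{3}$$
$$\mathsf S_b(a_1,\dots,a_p)=\Big\langle T_b,\bigotimes_j\phi(a_j)\Big\rangle+\frac1{p!}\sum_{\text{tangled}}\langle T_b,\Gamma(T_{a_1},\dots,T_{a_p})\rangle. \tag{4}$$

### 5.2 Measurement Schemes

A *pool* is a set of at most $\Lambda m$ random outputs. Every call below consumes a new pool, disjoint from the earlier ones.

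**Definition.** A *scheme* consists of three deterministic procedures, which see only the cumulants of the outputs involved.

- A **probe** consumes a pool. It returns a block inside the pool and vectors $\psi(a)\in\mathbb R^d$. Its *frame* is the unobserved matrix $M=\operatorname{avg}\psi(a)\phi(a)^\top$.
- A **link** takes two probes and consumes a pool. It returns a matrix, which we write as $M(I+Z)M'^\top$.
- A **sensor** takes $p$ probes and consumes a pool. For any output $b$ with $T_b\in V$ it then computes a *reading*. The reading is a linear function of $T_b$, determined by these pools, which we write as $(M_1\otimes\dots\otimes M_p)(\Pi+\mathcal E)T_b$.

The scheme has *accuracy $\eta$* if whp
$$\|M\|,\|M^{-1}\|\le\Lambda,\qquad\|Z\|\le\eta,\qquad\|\mathcal E\|_F\le\eta d^{p/2}.$$

We need one more norm. For a linear map $B$ on $(\mathbb R^d)^{\otimes p}$, let $x\cdot_jB$ be the result of contracting $x\in\mathbb R^d$ with the $j$-th output factor of $B$. Put
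$$\|B\|_\flat=d^{-(p-1)/2}\max_j\max_{\|x\|=1}\|x\cdot_jB\|_F .$$
Then $d^{-p/2}\|B\|_F\le\|B\|_\flat\le\|B\|$.

**Theorem 4 (Spectral scheme).** *There is a scheme of accuracy $m^{-1/3}$ whose sensors also satisfy $\|\Pi+\mathcal E\|_\flat\le\Lambda$ whp.*

## 6 Extension of Rough Recovery to High Accuracy

For a random linear map $B$, define the norm
$$\|B\|_{\rm rms}=\max\big(\|\mathbb EBB^\top\|,\|\mathbb EB^\top B\|\big)^{1/2}.$$
The next theorem produces sensors that share one coordinate system and yet have independent errors, small in every fixed direction.

**Theorem 5 (Alignment).** *Take a scheme of accuracy $\eta\le m^{-1/3}$. With $O(1)$ calls one can build a* hub*, which has an associated $R\in O(d)$. With $O(1)$ further calls each, one can build up to $\Lambda$* aligned sensors*. There are random maps $B_i:V\to V$, depending only on the pools of the hub and of the $i$-th aligned sensor, such that:*

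1. *Whp, the $i$-th aligned sensor reads every $T\in V$ as $\rho(R)B_iT$.*
2. *Conditionally on the pools of the hub, the $B_i$ are i.i.d. and $\|B_i-\Pi\|_{\rm rms}\le C\eta$.*
3. *Always $\|B_i-\Pi\|_F\le C\eta d^{p/2}$. For the spectral scheme, also $\|B_i\|_\flat\le\Lambda$ always.*

**Theorem 6 (Bias removal).** *A scheme of accuracy $\eta\le m^{-1/3}$ yields a scheme of accuracy $\eta m^{-1/4}$. Each new procedure makes at most $\Lambda$ calls to the given scheme and to the spectral scheme.*

Applying Theorem 6 a constant number of times gives Theorem 1. All proofs are in Appendix B.

## 7 Discussion

Constant-order moments can reveal a wide generator in polynomial time even when no sample reveals its latent vector. The result has limits. The random outputs must have odd degree, because otherwise there are no one-leg diagrams. They must be harmonic, because Theorem 5 uses irreducibility. The exponent $C$ is large. Finally, we give an explicit algorithm that uses the information available to polynomial discriminators. We do not show that gradient training finds the same generator, or that every generator matching these moments is close to the target.

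## Appendix A. Other Forms of Generators

### A.1 Wide Two-layer Generators

Define the Gegenbauer activation $h$ by $h(v\cdot x)=\langle\Pi v^{\otimes p},x^{\otimes p}\rangle$ for $\|v\|=1$ and $\|x\|^2=d$. For $p=3$ it is $h(z)=z^3-\frac{3d}{d+2}z$. Consider
$$G_b^*(x)=\sum_{i=1}^r\alpha_b^{(i)}h(v^{(i)}\cdot x),\qquad x=\sqrt d\,\omega/\|\omega\|,$$
with independent $\alpha_b^{(i)}\sim\mathcal N(0,1/r)$ and independent uniform unit vectors $v^{(i)}$.

**Corollary.** *The guarantees of Theorem 1 hold for this generator when $r\ge d^{2p+2}$.*

*Proof.* The tensors are $T_b=\sum_i\alpha_b^{(i)}\Pi(v^{(i)})^{\otimes p}$. By homogeneity, moments at $x$ and at $\omega$ differ by known factors. Given the $v^{(i)}$, the $T_b$ are i.i.d. Gaussian with some covariance $\Sigma$. By irreducibility $\mathbb E\Sigma=\sigma^2\Pi$ for a known $\sigma^2\asymp d^{-p}$, and
$$\mathbb E\|\Sigma/\sigma^2-\Pi\|_F^2\le(\dim V)^2/r\le d^{-2}.$$
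The pools contain at most $\Lambda d$ outputs in total. By Pinsker's inequality, their tensors $T_b/\sigma$ are jointly within $d^{-c}$ of our model in total variation. Of the other outputs, the proof of Theorem 1 only needs $T_b\in V$ and a polynomial bound on $\|T_b\|$. ∎

### A.2 Noisy Generators

The algorithm of Theorem 1 uses only cumulants of orders $2k$ and $pk+1$. It therefore still recovers the tensors if independent Gaussian noise, with any unknown covariance of norm at most $d^\beta$, is added to the samples.

## Appendix B. Omitted Proofs

### B.1 Some Simple Lemmas and Properties

We use two known inequalities, for matrices with dimensions $d^{O(1)}$.

**Fact 1.** Let $Y=\sum g^{(1)}_{j_1}\cdots g^{(s)}_{j_s}Y_{j_1\dots j_s}$, where $s=O(1)$, the $g^{(i)}$ are independent standard Gaussian vectors of dimension $d^{O(1)}$, and the coefficients are fixed matrices. For $S\subset[s]$, flatten the coefficients by adding $(j_i)_{i\in S}$ to the row index and the other $j_i$ to the column index. Then whp $\|Y\|$ is at most $\Lambda$ times the largest norm of these flattenings.

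The bound on $\mathbb E\|Y\|$ is [13, Theorem 2.4]. The tail bound follows by hypercontractivity of vector-valued Gaussian chaos [16, §3.2].

**Fact 2** (matrix Bernstein [17]). The average of $t\ge\log d$ i.i.d. matrices of norm at most $L$ is whp within $CL\sqrt{\log d/t}$ of its mean.

**Lemma 1.**

1. *Let $\mathcal F:V\to V$ be random, with $\|\mathcal F\|_F\le\eta d^{p/2}$ and a law invariant under conjugation by every $\rho(O)$, $O\in O(d)$. Then $\|\mathcal F\|_{\rm rms}\le C\eta$.*
2. *We have $\|(Q_1\otimes\dots\otimes Q_p)B\|_\flat\le\|B\|_\flat\prod_j\|Q_j\|$ and $\|\Pi B\|_\flat\le C\|B\|_\flat$.*
3. *A contraction of tensors along edges that join distinct tensors has Frobenius norm at most the product of their Frobenius norms.*

*Proof.* (1) The symmetric maps $\mathbb E\mathcal F\mathcal F^\top$ and $\mathbb E\mathcal F^\top\mathcal F$ commute with $O(d)$, so they are scalar on $V$. Their traces are at most $\eta^2d^p$.

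(2) The first bound is immediate. The harmonic projection of a form $f$ of degree $p$ is [14, Ch. 1]
$$\sum_{j\le p/2}\frac{(-1)^j\|\omega\|^{2j}\Delta^jf}{2^jj!\prod_{i=1}^j(d+2p-2-2i)} .$$
So $\Pi$ is a combination, with bounded coefficients, of $O(1)$ products of two kinds of maps: permutations of the factors, and the projections $P_{uv}$ of two factors onto $d^{-1/2}\sum_ie_i\otimes e_i$. Permutations preserve $\|\cdot\|_\flat$. If $j\notin\{u,v\}$, then $P_{uv}$ commutes with $x\cdot_j$. If $j\in\{u,v\}$, then $\|x\cdot_jP_{uv}B\|_F\le d^{-1/2}\|B\|_F$. Hence $\|P_{uv}B\|_\flat\le\|B\|_\flat$.

(3) Merge two tensors along all their common edges, apply Cauchy–Schwarz, and repeat. ∎

### B.2 Concentration Inequalities for Diagrams

**Lemma 2.** *Let $\Gamma$ be a connected diagram with $\ell$ legs on a union $\mathcal I$ of blocks, with at least two blocks if $\ell=0$. Let $K$ be one of the blocks. Arrange the entries of $m^{-|\mathcal I|/2}d^{-\ell/2}\Gamma(T_a)$ in a matrix whose rows are indexed by the tuple in $K$, and whose columns are indexed by the other tuples and the legs. Whp its norm is at most $\Lambda d^{-1/2}$. If $c_\Gamma(K)\ge3$, its norm is whp at most $\Lambda(dm)^{-1/2}$.*

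*Proof.* Write the tensors of list $i$ as the projections by $\Pi$ of a standard Gaussian array $g^{(i)}\in\mathbb R^m\otimes(\mathbb R^d)^{\otimes p}$, and apply Fact 1. Dropping the projections can only increase the norms of the flattenings.

The coefficient array is then a tensor product. It has a factor $d^{-1/2}I_d$ for each edge and each leg, and a factor $m^{-1/2}I_m$ for each vertex. A factor has norm $1$ when both its indices are on the same side of the flattening. Otherwise it has norm $d^{-1/2}$ or $m^{-1/2}$. So the flattening given by $S\subset\mathcal I$ has norm
$$d^{-c_\Gamma(S)/2}\,m^{-|S\triangle K|/2}.$$
For $S=K$ this is $d^{-c_\Gamma(K)/2}$. For $S\ne K$ with $c_\Gamma(S)\ge1$ it is at most $(dm)^{-1/2}$. If $c_\Gamma(S)=0$, then $|S\triangle K|\ge k$, and (2) gives the same bound. ∎

We now fix a one-leg diagram $\Psi$ on $K=\{0,\dots,k-1\}$. Place the vertices on a cycle and join neighbours by $(p-1)/2$ edges. Add one more edge on each of $\{1,2\},\{3,4\},\dots,\{k-2,k-1\}$, and put the leg at $0$. Because of the cycle,
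$$c_\Psi(S)\ge2\quad\text{for all }\emptyset\ne S\subsetneq K. \tag{5}$$
For linear maps $A=(A_i)$, we write $AT_a$ for the tuple obtained by applying $A_i$ at vertex $i$.

**Lemma 3.** *Let $\mathcal I$ be a union of $\ell$ blocks. Let $\Xi$ be the diagram made of one copy of $\Psi$ on each block, and let $\Gamma$ be any diagram on $\mathcal I$ with $\ell'$ legs. Let $A_i,B_i:V\to V$, $i\in\mathcal I$, be mutually independent random maps, independent of the blocks. Put*
$$X=\operatorname{avg}\,\Xi(AT_a)\,\Gamma(BT_a)^\top,\qquad X_\emptyset=\mathbb E[X\mid A,B],\qquad w=\prod_i\|A_i\|_{\rm rms}\|B_i\|_{\rm rms}.$$
*Then $\mathbb E\|X-X_\emptyset\|_F^2\le Cw^2d^{\ell'-1}/m$. If some $S\subset\mathcal I$ has $c_\Gamma(S)\ge c_\Xi(S)+2$, then also*
$$\mathbb E\|X\|_F^2\le Cw^2d^{\ell'-1}/m .$$

The last bound applies to every tangled $\Gamma$, with $S$ a block.

*Proof.* By multilinearity we may assume that all the rms norms equal $1$. The average factors over the vertices. So $X$ is obtained by placing the matrix $A_i\hat\Sigma_iB_i^\top$ at vertex $i$, where $\hat\Sigma_i$ is the average of $TT^\top$ over list $i$, and contracting the row indices by $\Xi$ and the column indices by $\Gamma$.

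Write this matrix as $N_i+F_i$, where
$$N_i=A_iB_i^\top,\qquad F_i=A_i(\hat\Sigma_i-\Pi)B_i^\top .$$
Then $X=\sum_{U\subset\mathcal I}X_U$, where $X_U$ has $F_i$ at the vertices of $U$ and $N_i$ elsewhere. Independence gives $\|N_i\|_{\rm rms}\le1$. For every fixed matrix $Y$, the variance formula for Gaussian quadratic forms gives
$$\mathbb E\langle F_i,Y\rangle^2\le\frac2m\,\mathbb E\|A_i^\top YB_i\|_F^2\le\frac2m\|Y\|_F^2. \tag{6}$$

For $S\subset\mathcal I$, let $\Theta_S$ be the $d^{c_\Xi(S)}\times d^{c_\Gamma(S)}$ matrix obtained by contracting $(N_i)_{i\in S}$ along the edges inside $S$, with their factors $d^{-1/2}$. The vector $d^{-1/2}\sum_je_j\otimes e_j$ has norm $1$. Hence $\Theta_S=J^\top(\bigotimes_{i\in S}N_i)J'$ for two fixed isometries $J,J'$. It follows that
$$\|\Theta_S\|_{\rm rms}\le1,\qquad\mathbb E\|\Theta_S\|_F^2\le d^{\min(c_\Xi(S),c_\Gamma(S))}. \tag{7}$$

*The terms with $U\neq\emptyset$.* Let $S=\mathcal I\setminus U$. The matrix $X_U$ is a linear function of $\bigotimes_{i\in U}F_i$. By (6) and independence, $\mathbb E\|X_U\|_F^2$ is at most $(2/m)^{|U|}$ times the expected squared Frobenius norm of this linear function.

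That squared norm is $\|\Theta_S\|_F^2$ multiplied by $d^{-1}$ for each edge between $U$ and $S$, by $1$ for each edge inside $U$, and by $d$ for each leg at $U$. The factors from $\Xi$ multiply to $d^{\ell-c_\Xi(S)}$, and those from $\Gamma$ to $d^{\ell'-c_\Gamma(S)}$. Using the bound $d^{c_\Gamma(S)}$ from (7), we get
$$\mathbb E\|X_U\|_F^2\le Cm^{-|U|}d^{\ell+\ell'-c_\Xi(S)}=Cd^{\ell'}\prod_{\text{blocks }K}m^{-|U\cap K|}d^{1-c_\Psi(K\setminus U)}.$$
A block disjoint from $U$ contributes $1$. A block partly in $U$ contributes at most $1/(md)$, by (5). A block contained in $U$ contributes $d/m^k\le1/(md)$, by (2). This proves the first claim.

*The term $U=\emptyset$.* Let $S$ be as in the second claim. Suppose that $s$ edges of $\Xi$ and $t$ edges of $\Gamma$ join $S$ to $S^c$, and that $f$ legs of $\Gamma$ lie at $S$. Thus $c_\Gamma(S)=t+f$. Index the legs of $\Xi$ at $S,S^c$ by $x,x'$, and those of $\Gamma$ by $y,y'$. The entries of $X_\emptyset$ are
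$$d^{-(s+t)/2}\sum_{z\in[d]^s}\ \sum_{u\in[d]^t}\Theta_{S^c}[(x',z),(y',u)]\;\Theta_S[(x,z),(y,u)].$$
Apply Cauchy–Schwarz to the sum over $z$, and then sum over $x'$. This gives
$$\|X_\emptyset\|_F^2\le d^{-t}\sum_{x,y,y',z}\big\|\Theta_{S^c}\big(e_{y'}\otimes\Theta_S[(x,z),(y,\cdot)]\big)\big\|^2 .$$
The matrices $\Theta_S$ and $\Theta_{S^c}$ are independent. So by (7),
$$\mathbb E\|X_\emptyset\|_F^2\le d^{-t}d^{\ell'-f}d^{c_\Xi(S)}\le d^{\ell'-2}\le d^{\ell'-1}/m. \qquad∎$$

**Lemma 4.** *Let $A_i$, $i\in K$, be independent maps on $V$, independent of the block. Suppose that $\|A_i\|_{\rm rms}\le2$, and that whp $\|A_i-\Pi\|_\flat=o(1)$. Let $\chi$ be the sum of a set of one-leg diagrams that contains $\Psi$. Then there is a deterministic $\lambda\in[c,C]$ such that whp*
$$\|\operatorname{avg}\Psi(AT_a)\chi(T_a)^\top-\lambda I\|=o(1).$$

*Proof.* Apply Lemma 3 with $B_i=\Pi$ to each diagram $\Gamma$ in $\chi$. If some pair $S$ of vertices has fewer edges in $\Gamma$ than in $\Psi$, then $c_\Gamma(S)\ge c_\Psi(S)+2$. The term of $\Gamma$ then has Frobenius norm at most $m^{-1/3}$ whp.

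Otherwise $\Gamma$ and $\Psi$ have the same edge multiplicities, since they have the same number of edges. So they agree on symmetric tensors. The term is then whp within $m^{-1/3}$ of
$$\mathcal M(A)=J^\top\Big(\bigotimes_iA_i\Big)J,$$
where $J$ is the isometry given by the edges of $\Psi$. Lemma 1(3), applied to $x^\top\mathcal M(A)$ and to $\mathcal M(A)$, shows that for arbitrary maps
$$\|\mathcal M(A)\|\le\prod_i\|A_i\|_\flat,\qquad\|\mathcal M(A)\|_F\le\sqrt d\prod_i d^{-p/2}\|A_i\|_F.$$
By the first bound and multilinearity, $\mathcal M(A)=\mathcal M(\Pi,\dots,\Pi)+o(1)$. By rotation invariance $\mathcal M(\Pi,\dots,\Pi)=\lambda_0I$, and $\lambda_0\le1$.

It remains to bound $\lambda_0$ from below. The symmetrizer $\mathrm{Sym}$ satisfies $\|\mathrm{Sym}-\Pi\|_F^2=O(d^{p-2})$. So the second bound gives $\lambda_0=d^{-1}\operatorname{tr}\mathcal M(\mathrm{Sym},\dots,\mathrm{Sym})+O(1/d)$. Expand each $\mathrm{Sym}$ into permutations. All terms are nonnegative, and the identity permutations contribute $(p!)^{-k}$. Hence $\lambda_0\ge c$. ∎

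### B.3 Proof of Theorem 4

For a block, let $\Phi$ be the $m^k\times d$ matrix with rows $m^{-k/2}\phi(a)^\top$. Define $\Phi_0$ in the same way from $\Psi(T_a)$. By Lemma 2, whp $\|\Phi\|,\|\Phi_0\|\le\Lambda$. By Lemma 4 with $A_i=\Pi$, whp $\Phi_0^\top\Phi=\lambda I+o(1)$. So all singular values of $\Phi$ lie in $[1/\Lambda,\Lambda]$.

For two blocks, (3) and Lemma 2 give whp
$$m^{-k}\mathsf L=\Phi\Phi'^\top+N,\qquad\|N\|\le\Lambda m^{-1/2}. \tag{8}$$

**Probe.** Take two blocks. Let the columns of $U$ be the top $d$ left singular vectors of (8). Return the first block, with $\psi(a)^\top$ equal to $m^{k/2}$ times row $a$ of $U$. Then $M=U^\top\Phi$, so $\|M\|\le\Lambda$. The matrix $M\Phi'^\top+U^\top N$ has the same $d$-th singular value as (8), which is at least $1/\Lambda$. Hence $\|M^{-1}\|\le\Lambda$.

**Link.** Return $\operatorname{avg}\psi(a)\psi'(a')^\top\mathsf L(a,a')$. By (8) this is within $\Lambda m^{-1/2}$ of $MM'^\top$. Hence $\|Z\|\le\Lambda m^{-1/2}$.

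**Sensor.** Read $b$ as $\operatorname{avg}\big(\bigotimes_j\psi_j(a_j)\big)\mathsf S_b(a_1,\dots,a_p)$. A connected diagram $\Gamma$ contributes $X_\Gamma T_b/p!$, where
$$X_\Gamma=\operatorname{avg}\Big(\bigotimes_j\psi_j(a_j)\Big)\Gamma(T_{a_1},\dots,T_{a_p})^\top .$$
Each $U_j$ has orthonormal columns. So for a unit vector $x$, $\|x\cdot_jX_\Gamma\|_F$ is at most $d^{p/2}$ times the norm in Lemma 2 for the block $K_j$. This gives $\|X_\Gamma\|_\flat\le\Lambda$, and then $\|\Pi+\mathcal E\|_\flat\le\Lambda$ by Lemma 1(2).

If $\Gamma$ is tangled, choose $j$ with $c_\Gamma(K_j)\ge3$ and sum over an orthonormal basis of vectors $x$. This gives $\|X_\Gamma\|_F\le\Lambda d^{p/2}m^{-1/2}$. By (4), the other diagrams sum to $(\bigotimes_jM_j)T_b$. Therefore $\|\mathcal E\|_F\le\Lambda d^{p/2}m^{-1/2}$.

Since $\Lambda m^{-1/2}\le m^{-1/3}$, the theorem follows. ∎

### B.4 Proof of Theorem 5

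Here $O(\eta)$ denotes a $d\times d$ matrix of norm at most $C\eta$. We first describe the construction on the whp event that all calls meet their accuracy bounds.

**Stations.** A *station* consists of three probes and three links $L_{12},L_{32},L_{31}$ between them. Let $M$ be the frame of the first probe. The other two frames cancel in
$$L_{12}L_{32}^{-1}L_{31}=M(I+O(\eta))M^\top .$$
Let $W$ be the inverse square root of the symmetric part of this matrix. Then $(WM)^\top WM=I+O(\eta)$. So the orthogonal polar factor $R$ of $WM$ satisfies $WM=R(I+O(\eta))$.

Given two stations, take a link $L$ between their first probes. The *transfer matrix* between the stations is
$$Q=WLW'=R(I+y)R'^\top,\qquad\|y\|\le C\eta. \tag{9}$$

**The chain.** The hub is a station, numbered $0$, and $R=R_0$. Each aligned sensor uses its own stations $1,\dots,s$, where $s=pk$. For $1\le j\le s$ it computes a transfer matrix $Q_j=R_{j-1}(I+y_j)R_j^\top$.

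It also uses $p-1$ auxiliary stations, and one sensor built on the first probes of station $s$ and of these stations. Given a reading of this sensor, multiply each tensor factor by the matrix $W$ of its station. Move the auxiliary factors to station $s$ by transfer matrices, and apply $\Pi$. Since $\Pi$ commutes with $\rho(R_s)$, the result is
$$\rho(R_s)(\Pi+\mathcal F)T,\qquad\mathcal F:V\to V,\quad\|\mathcal F\|_F\le C\eta d^{p/2}. \tag{10}$$
For the spectral scheme, Lemma 1(2) also gives $\|\Pi+\mathcal F\|_\flat\le\Lambda$.

Now apply $\Pi\rho(Q_j)$ for $j=s,\dots,1$. The final reading is $\rho(R)BT$, where
$$B=(\Pi+Y_1)\cdots(\Pi+Y_s)(\Pi+\mathcal F),\qquad Y_j=\Pi\rho(I+y_j)\Pi-\Pi. \tag{11}$$

To define $B$ on the whole probability space, replace $y_j$ by $0$ whenever it is undefined or violates (9). Likewise replace $\mathcal F$ by $0$ whenever it is undefined or violates its bounds above. Each replacement depends only on the pools that define that variable. Claim 1 holds because whp nothing is replaced. Now $\|Y_j\|\le C\eta$ always, and claim 3 follows from (11) and Lemma 1(2). Given the hub, different aligned sensors use disjoint pools, so their maps are i.i.d.

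**Invariance.** Replacing every $T_b$ by $\rho(O)T_b$ preserves the joint law of the tensors and all the cumulants. So it changes nothing that is computed. It turns each $M$ into $MO^\top$ and each $R_j$ into $R_jO^\top$. Therefore it conjugates all the $Y_j$ and $\mathcal F$ by $\rho(O)$.

**The conditional bound.** Put $N_j=(\Pi+Y_{j+1})\cdots(\Pi+Y_s)\mathcal F$. Expand the product in front of $\mathcal F$ in (11) according to the first factor in which $\Pi$ is chosen:
$$B-\Pi=\Big[\prod_{j=1}^s(\Pi+Y_j)-\Pi\Big]+\sum_{j=1}^sY_1\cdots Y_{j-1}N_j+Y_1\cdots Y_s\mathcal F .$$
The first term has norm at most $C\eta$. The last has norm at most $C\eta^{s+1}d^{p/2}\le C\eta$, because $\eta^s\le m^{-pk/3}\le d^{-p/2}$.

In the $j$-th middle term the factor $Y_j$ is absent. The hub and $Y_1,\dots,Y_{j-1}$ depend only on stations $0,\dots,j-1$ and the links between them. The map $N_j$ depends on none of these pools. So conditioning on them leaves the law of $N_j$ unchanged, and this law is conjugation invariant. By Lemma 1(1), the conditional rms norm of the term is at most $C\eta$. The triangle inequality gives claim 2. ∎

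### B.5 Proof of Theorem 6

**Probe.** Take a new block, and build a hub from the spectral scheme. For each vertex $i$, average $t$ aligned sensors. Whp the average reads $T$ as $\rho(R)A_iT$, where $A_i$ is the average of the $t$ maps of Theorem 5.

Condition on the hub. The $A_i$ are independent, $\|A_i\|_{\rm rms}\le2$, and
$$\|\mathbb EA_i-\Pi\|_\flat\le\|\mathbb EA_i-\Pi\|\le Cm^{-1/3}.$$
The norm $\|\cdot\|_\flat$ is a maximum of $p$ operator norms, and each averaged map has $\flat$-norm at most $\Lambda$. So for a large enough polylogarithmic $t$, Fact 2 gives $\|A_i-\Pi\|_\flat=o(1)$ whp.

Read list $i$ with the $i$-th averaged sensor, and evaluate $\Psi$ on the readings. That is, return
$$\psi(a)=R\,\Psi(AT_a).$$
By Lemma 4, $M=R(\lambda I+o(1))$. Hence $\|M\|,\|M^{-1}\|\le C$ whp.

**Link.** Build a new hub from the given scheme, and one aligned sensor for each vertex of the two blocks. Let $B_i$ be their maps. Read list $i$ with the $i$-th sensor. Evaluate the tangled sum in (3) on these readings and subtract it from $\mathsf L(a,a')$. Multiply by $\psi(a)\psi'(a')^\top$ and average.

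Diagrams without legs are invariant under a common rotation. So whp the result is
$$MM'^\top+\sqrt d\sum_{\text{tangled}}\operatorname{avg}\,\psi(a)\psi'(a')^\top\big[\Gamma(T_{a,a'})-\Gamma(BT_{a,a'})\big].$$
Condition on the three hubs, namely the new one and those of the two probes. All the $A_i$, all the $B_i$ and the two blocks are then independent. The rotations in $\psi$ and $\psi'$ do not affect Frobenius norms.

Telescope the bracket, changing one vertex at a time. Each resulting term has $B_i-\Pi$ at one vertex, and $B_j$ or $\Pi$ at each other vertex. Lemma 3 applies to it with $\ell'=0$ and $w\le C\eta$. The error therefore has expected squared Frobenius norm at most
$$d\cdot C\eta^2/(dm)=C\eta^2/m .$$
By Markov's inequality its norm is at most $\eta m^{-1/3}$ whp. Hence $\|Z\|\le\eta m^{-1/4}$.

**Sensor.** Proceed in the same way with (4). Use one further aligned sensor, with map $B_\circ$, to read $T_b$ itself. Put
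$$X_\Gamma(B)=\operatorname{avg}\Big(\bigotimes_j\psi_j(a_j)\Big)\Gamma(BT_{a_1,\dots,a_p})^\top .$$
Whp the corrected reading is
$$\Big(\bigotimes_jM_j\Big)T_b+\frac1{p!}\sum_{\text{tangled}}\Big[\big(X_\Gamma(\Pi)-X_\Gamma(B)\big)B_\circ+X_\Gamma(\Pi)(\Pi-B_\circ)\Big]T_b,$$
which is linear in $T_b$. Condition on all the hubs. Lemma 3 with $\ell'=p$ gives
$$\mathbb E\|X_\Gamma(\Pi)\|_F^2\le Cd^{p-1}/m,\qquad\mathbb E\|X_\Gamma(\Pi)-X_\Gamma(B)\|_F^2\le C\eta^2d^{p-1}/m .$$
For independent $X$ and $Y$ we have $\mathbb E\|XY\|_F^2\le\|Y\|_{\rm rms}^2\,\mathbb E\|X\|_F^2$. So the error map has expected squared Frobenius norm at most $C\eta^2d^{p-1}/m$. Hence $\|\mathcal E\|_F\le\eta m^{-1/4}d^{p/2}$ whp. ∎

### B.6 Proof of Theorem 1

**Exact moments.** Start from Theorem 4 and apply Theorem 6 a constant number of times, until $\eta\le d^{-2\beta-2p}$. Build one aligned sensor, and let $\hat T_b$ be its reading of output $b$. There are at most $\Lambda$ calls in total. So by (2) there are enough outputs, and whp all the events used above hold together.

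Whp $\|T_b\|\le d^p$ for all $b$. Claims 1 and 3 of Theorem 5 hold for every tensor in $V$, including those in the pools. They give
$$\|\hat T_b-\rho(R)T_b\|\le C\eta d^{3p/2}.$$
Moreover
$$\mathbb E\|G(R\omega)-G^*(\omega)\|^2=p!\sum_b\|\hat T_b-\rho(R)T_b\|^2,$$
and this coupling bounds $W_1$. Both errors are at most $d^{-\beta}$.

**Inexact moments.** The computation has a bounded number of layers, each with polynomially many operations. On the event above, each operation is of one of three kinds:

- evaluating a polynomial of bounded degree, with polynomially many terms and polynomially bounded coefficients;
- taking the inverse or the inverse square root of a matrix with singular values in $[1/\Lambda,\Lambda]$;
- taking the top singular subspace in (8), where the gap is at least $1/\Lambda$.

All inputs are polynomially bounded, and each operation is $d^{O(1)}$-Lipschitz in a neighbourhood of radius $d^{-O(1)}$. For the third kind this is Wedin's theorem: the computed $U$ is close to *some* orthonormal basis of the exact subspace.

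The choice of that basis does not matter. Changing it replaces $(\psi,M)$ by $(O\psi,OM)$ for an orthogonal $O$. If the probe is the first one of a station, this replaces $(W,R)$ by $(OWO^\top,OR)$. By induction over the calls, every $Z$, $\mathcal E$ and $B_i$ is unchanged, so the output changes only by a common rotation. Thus errors of size $d^{-C}$ in the moments move the output by $d^{-C+O(1)}$, up to rotation.

**Samples.** There are $d^{O(1)}$ monomials of degree at most $n$ in the outputs, and each has variance $d^{O(1)}$. Chebyshev's inequality and a union bound finish the proof. ∎

### B.7 Proof of Theorem 2

For a polynomial $F$, let $\nu(F)$ be the maximum of $|\mathbb E[FP]|$ over all products $P$ of at most $q(k+q)$ random outputs, including the empty product.

**Lemma 5.** *Whp, every polynomial $F$ of degree at most $q$ satisfies $\|F\|_{L^2}\le d^{O(1)}\nu(F)$.*

*Proof.* Let $u=\lfloor q/2\rfloor$. Write
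$$F=\sum_{j\le q}\sum_{i\le u}\|\omega\|^{2i}\langle H_{j,i},\omega^{\otimes j}\rangle,\qquad H_{j,i}\in V_j .$$
We show that if all components with first index above $j$ vanish, then $\|H_{j,i}\|\le d^{O(1)}\nu(F)$ for all $i$. Subtracting these components increases $\nu$ by at most a factor $d^{O(1)}$, so the lemma follows by downward induction on $j$. We may assume that $1\le\|T_b\|\le d^p$ for all random outputs.

Put $w_i(z)=z(z+2)\cdots(z+2i-2)$, with $w_0=1$. For $f$ homogeneous of degree $e$, polar coordinates give
$$\mathbb E[\|\omega\|^{2i}f]=w_i(d+e)\,\mathbb Ef. \tag{12}$$

Let $j\ge1$ and $k'\in\{k,k+2,\dots,k+2u\}$. Lemmas 3 and 4 hold for blocks with $k'$ lists, since $m^{k'-1}\ge d^2$. Take $j$ such blocks, and let $P_a$ be the product of the $jk'$ outputs chosen by $a$. Define the linear map
$$\mathcal SF=\frac{d^{-j(pk'-1)/4}}{j!}\operatorname{avg}\,\Xi(T_a)\,\mathbb E[FP_a]\in(\mathbb R^d)^{\otimes j}.$$
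Then $\|\mathcal SF\|\le d^{O(1)}\nu(F)$. Identify $V_j$ with the harmonic polynomials of degree $j$. By (12),
$$\mathcal SF=\mathcal SH+\mathcal SF_{\rm low},\qquad H=\sum_iw_i(d+j+pjk')H_{j,i}.$$
Here $F_{\rm low}$ collects the components with first index below $j$. It lies in a fixed space of dimension $O(d^{j-1})$. Let $P_0$ be the projection orthogonal to the image of that space under $\mathcal S$, so that $P_0\mathcal SF=P_0\mathcal SH$.

Expand $\mathcal S$ on $V_j$ by (1). The diagrams with $c_\Gamma(K)=1$ for every block give $M_1\otimes\dots\otimes M_j$, where whp each $M_i=\lambda I+o(1)$ by Lemma 4. By Lemma 3, the other diagrams give a map whose squared Frobenius norm is whp at most $d^{j-1}$. So whp all but $O(d^{j-1})$ singular values of $P_0\mathcal S|_{V_j}$ are at least a constant $c$.

Let $Q$ be the projection onto the right singular vectors with singular value at least $c$. Then
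$$\|QH\|\le\|P_0\mathcal SH\|/c\le d^{O(1)}\nu(F).$$
The law of $Q$ is conjugation invariant. So $\mathbb EQ$ is a scalar on $V_j$, and this scalar is $1-o(1)$. Take $\lceil\log^2d\rceil$ independent copies of $Q$, from disjoint blocks. By Fact 2, whp their average is at least half the identity. Therefore $\|H\|\le d^{O(1)}\nu(F)$, simultaneously for all the $F$ under consideration.

As $k'$ varies, $d+j+pjk'$ takes $u+1$ distinct integer values $z_0,\dots,z_u$. Each $w_i$ is monic of degree $i$, so $\det(w_i(z_r))$ is a nonzero integer Vandermonde determinant. The inverse of this matrix thus has entries of size $d^{O(1)}$. This bounds every $H_{j,i}$.

For $j=0$, use instead
$$\mathbb E[F\,(G_1^*)^{2r}]=\mathbb E[(G_1^*)^{2r}]\sum_iw_i(d+2pr)H_{0,i},\qquad0\le r\le u,$$
together with $\mathbb E[(G_1^*)^{2r}]\ge1$ and the same inversion. ∎

To prove the theorem, run Theorem 1 on the random outputs, with accuracy $d^{-\beta'}$ for a large constant $\beta'$. After rotating the latent space of $G^*$, we may assume $R=I$.

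Consider the linear map $F\mapsto(\mathbb E[FP])_P$ on polynomials of degree at most $q$. From the estimated tensors we compute it to within $d^{-\beta'+O(1)}$, by Wick's formula. By Lemma 5 its least singular value is at least $d^{-O(1)}$, with an exponent that does not depend on $\beta'$. Its value at each $G_b^*$ is a list of given moments. So for large $\beta'$ and $C$, least squares recovers every $G_b^*$ to within $d^{-2\beta}$ in $L^2$.

All the events used concern only the random outputs, so the other outputs may depend on them. The sample bound follows as in B.6. ∎

### B.8 Proof of Theorem 3

Fix the random seed of the algorithm. Whp all the moments are bounded by $d^{O(1)}$. On this event the rounded input takes at most $\exp(O(d^{\gamma n'}\log d))=\exp(o(d^p))$ values, and so does $\hat T$.

For each nonzero $\hat T$, the orbit of $\hat T/\|\hat T\|$ under $O(d)$ has a $\frac1{10}$-net of size $\exp(O(d^2))$. If the algorithm succeeds, then $T_1/\|T_1\|$ has inner product at least $\frac{\sqrt3}2-\frac1{10}>\frac12$ with a point of one of these nets. For a fixed unit vector this has probability at most $\exp(-cd^p)$. Since $p\ge3$, a union bound completes the proof. ∎

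## Appendix C. The Algorithm in Summary

1. Estimate the joint cumulants of orders $2k$ and $pk+1$.
2. Form the spectral scheme (B.3).
3. Repeat a constant number of times: build aligned sensors through chains of stations (B.4), and use them to subtract the tangled diagrams (B.5).
4. Read every random output with one aligned sensor of the final scheme.
5. Recover any other outputs by least squares against products of the random outputs (B.7).
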